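# The Cost of Knowledge Graph Augmentation for Inductive Query Answering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neuro-symbolic systems for query answering over incomplete knowledge graphs (KGs) add auxiliary structure to the input and then run a graph neural network. We ask how large this augmentation must be. In our setting, it is built from $N$ candidate facts before it is known which of them are true, and it must respect the automorphisms of the candidate KG. The network must answer exactly, whichever candidates are true. Both stages are otherwise unrestricted.

For connected core conjunctive queries with at most one answer variable, we prove that the optimal exponent of $N$ lies between the Markov width, which is at least the linear width, and the entropic width. The lower bound is unconditional and holds for any depth and any aggregation. For core tree-shaped queries and every exponent $\tau\ge1$, we determine the optimal number of layers up to a factor depending on $\tau$. On paths of length $n$, it is $\Theta(n)$ for $\tau<2$, $\Theta(\sqrt n)$ for $2\le\tau<3$, and $\Theta(\log n)$ for $\tau\ge3$. Finally, the entropic width is not always optimal: a Boolean query over binary predicates with entropic width at least 1984 has an augmentation of size $O(N^{1983})$. The construction relies on negation, and also gives a combinatorial algorithm for this query with exponent below its entropic and submodular widths.

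**Keywords:** Query answering · Knowledge graphs · Graph neural networks · Lower bounds · Entropic width

## 1 Introduction

A *knowledge graph* (KG) rarely contains every true fact, so a query may have answers that its stored facts do not support. Graph neural networks (GNNs) can recover such answers. They can also do so in the *inductive* setting, where the entities seen at runtime are new and their names carry no information.

Message passing covers one edge per layer, so long queries need deep networks. Pflueger, Tena Cucala and Kostylev [21] address this in GNNQ by *augmenting* the KG with a hyperedge for each match of a connected query fragment. They prove that, for suitable completion functions with boundedly many missing facts per answer, a number of layers independent of the query length then suffices. The price is size: for a path query with $n$ atoms, the full augmentation of $N$ facts may have $\Omega(N^{n/2})$ hyperedges. Some of their experiments use only part of it, and they identify more expressive queries as the main open challenge.

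This leaves three questions. How small can an augmentation be for a given query? How many layers does an augmentation of a given size save? Can a network use an augmentation in a better way than by following tree decompositions of the query?

We study these questions for all augmentations at once. An augmentation sees a set of *candidate facts* and may introduce any nodes and hyperedges, provided that it respects the symmetries of the candidates. The network then receives the truth value of each candidate and must return the exact answers. We do not bound the number of missing facts. Queries are connected cores with at least two variables and at most one answer variable. Our results are as follows.

1. *Size.* The optimal size exponent lies between the *Markov width* and the *entropic width* of the query (Theorem 2). The lower bound allows unbounded depth, unbounded states and arbitrary aggregation. The two bounds coincide for trees, and for cycles and cliques with distinct predicates.
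2. *Depth.* For each tree-shaped query and each exponent $\tau$, we determine the optimal number of layers up to a factor depending on $\tau$ (Theorem 3). There are three regimes, with thresholds at $\tau=2$ and $\tau=3$. Saving even one layer requires exponent at least $3/2$.
3. *Negation.* For one explicit Boolean query, an inductive network with negation goes below the entropic width (Theorem 4). The entropic width is the exact exponent of tropical semiring circuits [16]. It is at most the submodular width, which is the best general exponent known for combinatorial algorithms [1].

We do not determine the exact exponent of every query. Theorem 4 shows that it is not always the entropic width.

## 2 Preliminaries

A *dataset* is a finite set of facts, and a *KG* is a dataset with only unary and binary facts. We consider constant-free conjunctive queries (CQs) $q$ with variables $V$ and answer variables $X$, where $X=\emptyset$ or $X=\{x\}$. The variables of an atom $\alpha$ are $\mathrm{var}(\alpha)$. A *witness* in a dataset $W$ is an assignment to $V$ that sends every atom to a fact of $W$. The restrictions of the witnesses to $X$ form the set $q[W]$ of answers.

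The *primal graph* of $q$ joins distinct variables that share an atom. A CQ is a *core* if every homomorphism from its body to itself that fixes $X$ is an automorphism. Every CQ is equivalent to a core. **Throughout, queries are cores with at least two variables and a connected primal graph.** A *tree-CQ* has unary and binary atoms and one answer variable $x$, and its binary atoms form a tree, which we root at $x$.

A *decomposition* of $q$ is a rooted tree decomposition of its primal graph with the following properties: the root bag is $X$, each child of the root contains $X$, and each atom lies in a non-root bag. Its *height* counts edges. Any tree decomposition becomes a decomposition when a suitable root is added.

An *entropy function* for $q$ comes from finite-valued random variables indexed by $V$. It maps $S\subseteq V$ to their joint entropy $h(S)$, in any fixed base, and must satisfy $h(\mathrm{var}(\alpha))\le1$ for every atom $\alpha$. A *separation* is a pair $(Y,Z)$ with $Y\cup Z=V$ and no edge between $Y\setminus Z$ and $Z\setminus Y$. The function $h$ is *Markov* if every separation satisfies
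$$h(Y)+h(Z)=h(V)+h(Y\cap Z).$$
For example, the uniform distribution on all witnesses in a dataset has this property.

**Definition 1.** *The* entropic width *of $q$ is*
$$\mathrm{ew}(q)=\sup_h\ \min_{\mathcal T}\ \max_{B\text{ a bag of }\mathcal T}h(B),$$
*where $h$ ranges over entropy functions and $\mathcal T$ over decompositions. Restricting $\mathcal T$ to height at most $L$ defines $\mathrm{ew}_L(q)$. Restricting $h$ to Markov functions defines the* Markov width *$\mathrm{mw}(q)$.*

There are finitely many sets of bags, so $\mathrm{ew}_L(q)=\mathrm{ew}(q)$ for large $L$. Allowing all polymatroids that are at most 1 on atoms gives the *submodular width* $\mathrm{subw}(q)$ [19]. Allowing only scaled rank functions of subspace arrangements over finite fields gives the *linear width* $\mathrm{lw}(q)$; see [18]. We have
$$\mathrm{lw}(q)\le\mathrm{mw}(q)\le\mathrm{ew}(q)\le\mathrm{subw}(q).$$
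Only the first inequality needs an argument, which is in Supplement A.

## 3 Inductive Query Answering with Augmentation

Fix a query $q$. A dataset $K$ over its predicates lists the candidate facts, that is, the observed facts and those that a completion might add. A *world* $W\subseteq K$ contains the true facts. We write $N=|K|$.

**Definition 2.** *An* augmentation *assigns to each $K$ a finite set of nodes and a set of coloured hyperedges $(v,c,(u_1,\dots,u_k))$, with* head *$v$, colour $c$ and $k\ge0$* tails. *There is an input node $\mathrm{in}(f)$ for each $f\in K$. There is an output node $\mathrm{out}(a)$ for each constant $a$, or a single output node if $q$ is Boolean. All these nodes are distinct. The* size *is the number of nodes plus the total length of the hyperedges.*

*The augmentation is* inductive *if, for each $K$, the automorphism group of $K$ acts on the nodes, maps hyperedges to hyperedges of the same colour, and satisfies $\pi\,\mathrm{in}(f)=\mathrm{in}(\pi f)$ and $\pi\,\mathrm{out}(a)=\mathrm{out}(\pi a)$. A Boolean output node is fixed.*

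**Definition 3.** *In a world $W$, the initial state $v^0$ of a node $v$ is 1 if $v=\mathrm{in}(f)$ with $f\in W$, and 0 otherwise. A* network *with $L\ge1$ layers computes*
$$v^\ell=F_\ell\Big(v^{\ell-1},\ \{\!\{(c,u_1^{\ell-1},\dots,u_k^{\ell-1})\mid(v,c,(u_1,\dots,u_k))\text{ a hyperedge}\}\!\}\Big)$$
*for arbitrary functions $F_\ell$, and then classifies the final state of each output node.*

*An* inductive solution *for $q$ is an inductive augmentation together with a network that returns $q[W]$ for all $K$ and all $W\subseteq K$. It is* recurrent *if $L$ may depend on $K$. Its* exponent *is the infimum of all $\tau$ for which its size is $O(N^\tau)$.*

*Example 1.* Let $q(x)=\exists y,z.\ R(x,y)\wedge S(y,z)$. One solution has a node per constant and a hyperedge per candidate fact. It has linear size and two layers. Another has one hyperedge per witness in $K$, leading from its two input nodes to an output node. It has one layer and can have quadratic size.

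The model covers the architecture of [21], with one extra layer to read the unary facts. For each rule instance over $K$, create a hyperedge that also lists the input nodes of the body facts, so that the network can ignore it when one of them is false. The model also permits virtual nodes, pooling and networks on tuples. The augmentation need not even be computable.

Because the network is told which candidates are true, our lower bounds hold even with a perfect link predictor. The two restrictions are both needed. An augmentation that saw $W$ could mark the answers itself. One that used the names of facts could send them all to a single node and solve any query in linear size.

## 4 Entropy-Guided Augmentation

An augmentation need not record every match of a query fragment. It is enough that each witness is covered by some decomposition, and different witnesses may use different decompositions. This is the idea behind the bounds of [3,16]. We need a version that is inductive and controls the depth.

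**Proposition 1.** *For every $L\ge1$, query $q$ has an inductive $L$-layer solution of size $O(N^{\mathrm{ew}_L(q)}\log N)$.*

The construction repeatedly adds the partial assignments that are most frequent among the witnesses not yet covered. Frequencies do not depend on the names of constants, so the result is inductive. All proofs are in the supplemental material at the end of the paper.

## 5 Limits of Knowledge Graph Augmentation

### 5.1 A Game for Lower Bounds

Let $G$ be the primal graph of $q$. If $X=\{x\}$, add a vertex $\infty$ adjacent only to $x$. Let $\mathcal B$ be a family of subsets of $V$ that contains $X$ and is closed under subsets.

**Definition 4.** *A* position *of the $\mathcal B$-game is a pair $(S,C)$, where $S\in\mathcal B$ and $C$ is a component of $G-S$. A round has three steps.*

- *The cops announce a set $B\in\mathcal B$ with $S\subseteq B$.*
- *The robber picks a component $C'$ of $G[C\setminus B]$, and loses if there is none.*
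- *The cops keep a set $S'\subseteq B$. The new position consists of $S'$ and the component of $G-S'$ containing $C'$.*

*Play starts with $S=X$ and a component not containing $\infty$, chosen by the robber.*

The cops never occupy $\infty$, so a robber whose component contains it survives forever.

**Theorem 1.** *Let $h$ be an entropy function for $q$, let $\tau\ge1$, and let $\mathcal B=\{S\subseteq V\mid h(S)\le\tau\}$. If the robber can survive $L$ rounds of the $\mathcal B$-game, then every inductive $L$-layer solution for $q$ has exponent greater than $\tau$. If the robber can survive any number of rounds, this also holds for recurrent solutions.*

The proof replaces each constant of a hard dataset by a constant number of indistinguishable copies. Symmetry then forces every node and hyperedge to be associated with only $O(\log N)$ original constants. A small augmentation must therefore overlook some witness, in the sense that it only ever connects parts of it that belong to $\mathcal B$. On the copies of this witness we place two worlds with different answers. The robber's strategy shows that the network cannot tell them apart.

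### 5.2 Size

For Markov functions, the game is equivalent to the existence of a decomposition. This gives our general bounds.

**Theorem 2.** *Let $q$ be a connected core CQ with at least two variables and at most one answer variable. Every inductive solution for $q$, even a recurrent one, has exponent at least $\mathrm{mw}(q)\ge\mathrm{lw}(q)$. Some inductive solution with a fixed number of layers has exponent at most $\mathrm{ew}(q)$.*

For queries over KGs, independent variables of entropy $1/2$ show that the exponent is at least $(\mathrm{tw}+1)/2$, where $\mathrm{tw}$ is the treewidth of the primal graph. Hence the optimal exponent is 1 if this graph is a tree, and at least $3/2$ otherwise.

With distinct binary predicates, the optimal exponent is $k/2$ for the $k$-clique and $2-1/\lceil k/2\rceil$ for the $k$-cycle. These are the submodular widths, and the clique embeddings of [15] give rank functions attaining them. In particular, no inductive solution can reproduce the speed-up for triangles obtained by fast matrix multiplication [6].

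### 5.3 Depth

Let $q$ be a tree-CQ with tree $T$. Two of the three regimes are governed by familiar parameters. One is the height $\mathrm{ht}(q)$ of $T$. The other is its tree-depth $\mathrm{td}(q)$, the number of rounds needed to delete $T$ when each round deletes one vertex from every component.

For the third parameter, let $T_t$ be the *full subtree* at a vertex $t\neq x$. For a proper descendant $v$ of $t$, let $T_{t,v}=T_t\setminus T_v$. We call both kinds of set *pieces*, with *top* $t$.

**Definition 5.** *A* move *deletes one vertex from a piece. From $T_t$ it may delete any vertex. From $T_{t,v}$ it may delete $t$ or the parent of $v$. The remaining components are again pieces. Define*
$$\rho(P)=1+\min_{\text{moves}}\ \max_{P'\text{ remaining}}\rho(P'),$$
*where an empty maximum is 0. The* jump number *$\mathrm{jn}(q)$ is the maximum of $\rho(T_t)$ over the children $t$ of $x$.*

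**Theorem 3.** *For every real $\tau\ge1$ there is $c_\tau>0$ such that the following holds for every core tree-CQ $q$ with at least two variables. The least number $L$ of layers of an inductive solution with exponent at most $\tau$ satisfies $c_\tau m\le L\le2m$, where*
$$m=\begin{cases}\mathrm{ht}(q)&\text{if }1\le\tau<2,\\ \mathrm{jn}(q)&\text{if }2\le\tau<3,\\ \mathrm{td}(q)&\text{if }\tau\ge3.\end{cases}$$
*If $\tau<3/2$, then $L=\mathrm{ht}(q)$.*

*Example 2.* Consider a path with $n$ atoms and distinct predicates, rooted at one end. A piece $T_{t,v}$ with $i$ vertices has $\rho=i$. So the longest full subtree with $\rho\le j$ has $j$ more vertices than the longest with $\rho\le j-1$, and $\mathrm{jn}(q)$ is the least $j$ with $j(j+1)/2\ge n$. The three regimes need $\Theta(n)$, $\Theta(\sqrt n)$ and $\Theta(\log n)$ layers.

Thus an augmentation with exponent below 2 saves only a constant factor in depth, and raising a fixed exponent beyond 3 gains only a constant factor. This does not conflict with [21], where the number of missing facts per answer is bounded.

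## 6 Advantages of Negation

In the $\mathcal B$-game, the cops may give back territory, which a tree decomposition cannot do. We now show that a network can exploit this freedom.

**Theorem 4.** *There is a Boolean CQ $q^*$ with distinct binary predicates such that $\mathrm{subw}(q^*)\ge\mathrm{ew}(q^*)\ge1984$, and $q^*$ has an inductive solution of size $O(N^{1983})$ with a fixed number of layers. Moreover, $q^*$ can be evaluated on any KG with $N$ facts in time $O(N^{1983}\log N)$ using only relational operations, including difference, and degree thresholds.*

The main idea is that a join can be undone well enough to finish the query. Suppose that we know $\beta(u,y)=\exists d.\ E(u,d)\wedge R(d,y)$, but that $R$ itself is too expensive to compute. Define
$$R'(d,y)=\forall u.\ \big(E(u,d)\to\beta(u,y)\big).$$
Then $R\subseteq R'$, and composing $E$ with $R'$ gives exactly $\beta$. So $R'$ can replace $R$ wherever it is later composed with $E$.

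By Theorem 2, this cannot help when the hardest entropy functions are Markov. We therefore build $q^*$ around a distribution that violates Ingleton's inequality.

The variables of $q^*$ are grouped into *blocks*, and every atom has its own predicate.

- The *inner blocks* $a,b,c,d$ have 75 variables each. For each $i\le75$ there are atoms on $a_ib_i$, $a_ic_i$, $a_id_i$, $b_ic_i$ and $b_id_i$.
- A *free block of weight $w$* has $2w$ variables and $w$ atoms forming a perfect matching. The free blocks are the following.

| Block | $u$ | $p_1,p_1',p_2,p_2'$ | $p_3,p_3'$ | $y_1$ | $y_2$ | $y_3$ | $y_4$ |
|---|---|---|---|---|---|---|---|
| Weight | 24 | 240 each | 300 each | 200 | 100 | 124 | 200 |

The ten $p$- and $y$-blocks are *heavy*. Their total weight is 2184, of which the six $p$-blocks contribute 1560.

Define a graph $J$ on the blocks. All heavy blocks are pairwise adjacent, except for the three pairs $p_ip_i'$ and the pairs $y_1y_3$, $y_1y_4$, $y_2y_4$. The other adjacencies are as follows.

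| Block | Neighbours |
|---|---|
| $a$ | $b,c,d,p_1,p_1',y_1,y_4$ |
| $b$ | $a,c,d,p_2,p_2',y_1,y_4$ |
| $c$ | $a,b,p_3,p_3',y_1,y_3$ |
| $d$ | $a,b,p_3,p_3',u,y_4$ |
| $u$ | $d,y_1$ |

Finally, for every two distinct variables in the same block or in adjacent blocks, add 6000 fresh *link variables*, each joined to both by an atom. The links force the two variables into a common bag without constraining their joint distribution.

The query is very large and the gap is small, so the theorem is a separation and not a practical algorithm.

## 7 Related Work

*Query Answering with GNNs.* The augment-then-propagate architecture is that of [21]. The expressive power of GNNs has been studied through logic [9], higher-order networks [20] and homomorphism patterns [22]. Those works ask what a given architecture can express. We ask for the cost of a given query over all inductive augmentations.

*Width Measures.* Submodular width is due to Marx [19]. The entropic bounds, and the use of type classes to attain them, come from Abo Khamis, Ngo and Suciu [3]. The closest lower bound to ours is that of Fan, Koutris and Zhao [16] for semiring circuits, and our counting step follows their approach; see also [11]. Such circuits cannot subtract, whereas our networks apply arbitrary functions and are constrained by symmetry instead. Lanzinger, Merkl and Suciu [18] separate the linear, entropic and submodular widths, and use an Ingleton violation to do so. Conditional lower bounds appear in [12,15]. Fast matrix multiplication can go below these widths [2,6]. We are not aware of an earlier combinatorial algorithm that goes below the entropic width.

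*Symmetric Computation.* Associating a support with each gate of a symmetric circuit is due to Anderson and Dawar [7]. He and Rossman [17] prove symmetric formula lower bounds for products of permutations, and Dawar et al. [14] prove depth hierarchies for symmetric algebraic circuits. Our two worlds are a variant of the Cai–Fürer–Immerman construction [13], applied to cores as in [8]. The new step is to combine a weak form of support with entropy, which gives bounds in the number of facts for arbitrary augmentations.

*Games and Rewritings.* Supplement C adapts the uncrossing arguments for treewidth duality [10,23]. Adler [4] showed that giving back territory can help in hypergraph games. The universal quantifier in Section 6 is the device used in non-monotone rewritings of queries over views [5]; here it reduces the running time.

## 8 Conclusion and Future Work

We have bounded the size of inductive augmentations between two width measures. For tree-CQs, we have determined the trade-off between size exponent and depth up to constant factors in depth. We have also shown that negation can make a solution polynomially smaller than the entropic width suggests.

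The exact exponent remains open when the Markov and entropic widths differ. It would also be useful to find a small query for which negation helps. Our lower bounds concern exact answers in the worst case, and do not address random node features or a bounded number of missing facts.

**Supplemental Material Statement.** Complete proofs follow the references.

## Supplemental Material

For a vertex set $C$, we write $\partial C$ for its neighbours outside $C$.

### A Linear Width and Proof of Proposition 1

*Linear width is at most Markov width.* Let $(U_v)_{v\in V}$ be subspaces over a finite field $\mathbb F$. Consider all tuples of linear functionals $z_v$ on $U_v$ such that, for each atom $\alpha$, the $z_v$ with $v\in\mathrm{var}(\alpha)$ have a common linear extension. These tuples form a vector space. Give it the uniform distribution.

This distribution is Markov, because each constraint lies on one side of any separation. The space contains the restrictions of every functional on the ambient space. So, in base $|\mathbb F|$, the entropy of $S$ is at least $\dim\sum_{v\in S}U_v$, with equality on atoms. Rescaling gives $\mathrm{lw}(q)\le\mathrm{mw}(q)$. ∎

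*Proof of Proposition 1.* Assume $N\ge2$. Put $w=\mathrm{ew}_L(q)$, $\gamma=2^{2^{|V|}+1}$ and $M=\gamma N^w$. Fix finitely many decompositions of height at most $L$, one for each possible set of non-root bags.

We construct sets $P_S$ of assignments to $S$, for $S\subseteq V$. A witness in $K$ is *covered* if, for one of the decompositions, its restriction to every non-root bag $B$ lies in $P_B$. Start with empty sets. In each step, take the uniform distribution on the uncovered witnesses, and add to each $P_S$ all assignments of probability at least $1/M$. This adds at most $M$ assignments to each set.

Each step covers at least half of the remaining witnesses. Otherwise, associate with each witness $\varphi$ that remains uncovered the family of sets $S$ for which $\varphi|_S$ has probability below $1/M$. This family contains a bag of every decomposition of height at most $L$. Some family $\mathcal L$ is shared by a set of witnesses of probability greater than $1/\gamma$. Conditional on this set, every value on every $S\in\mathcal L$ has probability below $N^{-w}$. In base $N$, each such $S$ has entropy greater than $w$, while each atom has entropy at most 1. This contradicts the definition of $w$.

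Hence $O(\log N)$ steps cover all witnesses. The sets $P_S$ have size $O(N^w\log N)$ and are invariant under automorphisms of $K$.

For each decomposition $\mathcal T$, each non-root node $t$ with bag $B_t$, and each $\beta\in P_{B_t}$, create a hyperedge of colour $(\mathcal T,t)$ as follows.

- Its tails are $\mathrm{in}(\beta(\alpha))$ for the atoms $\alpha$ inside $B_t$, and a node $[\mathcal T,t',\beta|_{B_t\cap B_{t'}}]$ for each child $t'$ of $t$.
- Its head is $[\mathcal T,t,\beta|_{B_t\cap B_s}]$, where $s$ is the parent of $t$. If $s$ is the root, the head is instead the output node for $\beta|_X$.

Call a hyperedge *active* if all its tails have state 1. Input nodes keep their states. An auxiliary node takes state 1 if it is the head of an active hyperedge. An output node takes state 1 if, for some $\mathcal T$, it is the head of an active hyperedge of colour $(\mathcal T,t)$ for every child $t$ of the root.

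By induction on subtrees, an output has state 1 after $L$ layers exactly when its answer extends to a covered witness whose facts lie in $W$. Every witness in $W$ is a witness in $K$, and so is covered. ∎

### B Proof of Theorem 1

**Lemma 1.** *Let $A$ be a finite group generated by its commutators, and let $\Lambda$ be a subgroup of $A^n$. Then $\Lambda$ contains all but at most $2\log_2[A^n:\Lambda]$ of the $n$ direct factors.*

*Proof.* Let $\Lambda_i$ consist of the elements of $\Lambda$ that are trivial in all coordinates before $i$. Let $\Lambda'_i$ consist of those trivial in all coordinates after $i$.

The order of $\Lambda$ is the product, over $i$, of the order of the projection of $\Lambda_i$ to coordinate $i$. So at most $\log_2[A^n:\Lambda]$ of these projections are proper subgroups of $A$. The same holds for the $\Lambda_i'$.

Suppose that both projections at $i$ equal $A$. Commutators of elements of $\Lambda_i$ with elements of $\Lambda_i'$ are trivial outside coordinate $i$, and realise every commutator of $A$ in that coordinate. They therefore generate the $i$th factor. ∎

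*The candidate facts.* The robber survives a round, so $V\notin\mathcal B$. Let $H$ denote the entropies in bits of a distribution defining $h$, and let $m=\max_\alpha H(\mathrm{var}(\alpha))>0$. There is $\tau'>\tau$ such that $H(S)>\tau'm$ for all $S\notin\mathcal B$. By continuity, we may perturb the distribution to have rational probabilities while keeping these inequalities, with $H$ and $m$ updated accordingly.

Let $t$ be a large multiple of the denominators. Let $\Phi$ consist of the assignments $v\mapsto(v,w_v)$, where the $w_v$ are words of length $t$ whose joint letter frequencies equal the distribution. Permutations of the $t$ positions act transitively on $\Phi$. So, for uniform $\varphi\in\Phi$, the restriction $\varphi|_S$ is uniform on its $n_S$ possible values. The standard bounds on multinomial coefficients give
$$2^{tH(S)}/\mathrm{poly}(t)\le n_S\le2^{tH(S)}.$$

Let $K_0$ contain the facts $\varphi(\alpha)$ for all $\varphi\in\Phi$ and all atoms $\alpha$. Replace each constant $b$ of $K_0$ by a *fibre* of $3^{|V|}$ copies, and each fact by all facts obtained by choosing copies of its arguments. The resulting dataset $K$ has $O(2^{tm})$ facts. Let $A_b$ be the alternating group on the fibre of $b$. The group $\Gamma=\prod_bA_b$ acts by automorphisms on $K$.

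Suppose that an inductive solution has exponent at most $\tau$. Its size on $K$ is then $M=O(2^{tm\tau''})$ for some $\tau''<\tau'$.

*An overlooked witness.* For a node or hyperedge $\eta$, let $\mathrm{supp}(\eta)$ be the set of $b$ such that $A_b$ does not fix $\eta$. The stabiliser of $\eta$ has index at most $M$, so Lemma 1 gives $|\mathrm{supp}(\eta)|\le2\log_2M$. We use three further properties.

- Supports are constant on $\Gamma$-orbits, because each $A_b$ is normal in $\Gamma$.
- The support of a hyperedge contains the supports of its head and tails.
- The support of an input or output node consists of the constants of $K_0$ underlying its fact or answer.

For $\varphi\in\Phi$, put $S(\eta)=\{v\mid\varphi(v)\in\mathrm{supp}(\eta)\}$. For uniform $\varphi$, the probability that some $S(\eta)$ lies outside $\mathcal B$ is at most
$$M(1+2\log_2M)^{|V|}\sum_{S\notin\mathcal B}\frac1{n_S}\le\mathrm{poly}(t)\,2^{tm(\tau''-\tau')}.$$
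This is below 1 for large $t$. Fix $\varphi$ such that $S(\eta)\in\mathcal B$ for all $\eta$.

*Two worlds.* For $v\in V$, let $\Delta_v$ be the group of vectors over $\mathbb Z_3$ that are indexed by the neighbours of $v$ in $G$ and sum to zero. Identify $\Delta_v$ with a subset of the fibre of $\varphi(v)$.

For a map $\theta$ from the edges of $G$ to $\mathbb Z_3$, let $W_\theta$ contain the facts $z(\alpha)$, where $\alpha$ is an atom and the values $z_v\in\Delta_v$ satisfy
$$z_u(v)+z_v(u)=\theta(uv)\qquad\text{for all distinct }u,v\in\mathrm{var}(\alpha).\tag{1}$$
Write $W_0$ when $\theta$ is zero, and $W_e$ when $\theta$ is the indicator of an edge $e$.

Translating $\Delta_v$ by one of its elements, and fixing the rest of the fibre, is a permutation of order dividing 3. It is therefore even and lies in $\Gamma$. Translation by the vector with entry $-1$ at $u$, entry $1$ at $u'$ and zeros elsewhere maps $W_{vu}$ to $W_{vu'}$. Composing such translations gives the following fact.

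$(*)$ If $C$ is connected and the edges $e,e'$ both have an endpoint in $C$, then some $\delta\in\prod_{v\in C\cap V}A_{\varphi(v)}$ maps $W_e$ to $W_{e'}$.

No translation at $\infty$ is needed, since it has only one incident edge.

*Indistinguishability.* We claim the following. If the robber survives $\ell$ rounds from $(S(g),C)$, where $g$ is a node, and $e$ has an endpoint in $C$, then $g$ has the same state after $\ell$ layers in $W_0$ and in $W_e$.

For $\ell=0$, only input nodes of facts $z(\alpha)$ matter. For such a node, $S(g)=\mathrm{var}(\alpha)$. The edge $e$ has an endpoint outside this set, so it does not occur in (1).

Let $\ell>0$. The previous states of $g$ agree by induction. Group the hyperedges with head $g$ by the set $B=S(\eta)$, which contains $S(g)$. For one group, let $C'\subseteq C$ be the robber's response to $B$, and take an edge $e'$ with an endpoint in $C'$. Choose $\delta$ by $(*)$. Since $C$ misses $S(g)$, the element $\delta$ fixes $g$. It therefore permutes the hyperedges of the group.

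Let $u$ be a tail of one of these hyperedges. By equivariance, the state of $u$ in $W_e$ equals that of $\delta u$ in $W_{e'}$. As $S(\delta u)\subseteq B$, the cops may keep $S(\delta u)$, and the robber survives $\ell-1$ further rounds in a component containing $C'$. By induction, after $\ell-1$ layers, $\delta u$ has the same state in $W_{e'}$ and in $W_0$. Thus $\delta$ matches the messages of this group in $W_e$ with its messages in $W_0$. The multisets received by $g$ agree, which proves the claim.

*Different answers.* Let $g$ be the output node of $0\in\Delta_x$, or the Boolean output node. Then $S(g)=X$. Let $C$ be the robber's initial component and $e$ an edge with an endpoint in $C$. By the claim, $g$ gives the same result in $W_0$ and $W_e$. In $W_0$, the all-zero assignment is a witness.

Suppose that $W_e$ has a witness for the same answer. Mapping each $\Delta_v$ to $v$ turns it into an endomorphism of $q$ fixing $X$. This is an automorphism, because $q$ is a core. Composing with its inverse gives a witness $z$ with $z_v\in\Delta_v$ for all $v$, and with $z_x=0$ if $X=\{x\}$.

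Sum (1) over the edges with an endpoint in $C$. Each of them has its other endpoint in $C\cup X$. The left-hand sides sum to 0 and the right-hand sides sum to 1, a contradiction. So the network errs in one of the two worlds.

Neither $K$ nor $\varphi$ depends on the number of layers, so the statement for recurrent solutions follows as well. ∎

### C Proof of Theorem 2

The upper bound is Proposition 1. Every solution has exponent at least 1, because of its input nodes. So let $1\le\tau<\mathrm{mw}(q)$, and choose a Markov function $h$ such that no decomposition has all its bags in $\mathcal B=\{S\mid h(S)\le\tau\}$. By Theorem 1, it suffices to show that the robber survives forever.

We work in the primal graph, without $\infty$. The *order* of a separation is
$$o(Y,Z)=h(Y\cap Z)=h(Y)+h(Z)-h(V).$$
Submodularity of entropy gives
$$o(Y\cap Y',Z\cup Z')+o(Y\cup Y',Z\cap Z')\le o(Y,Z)+o(Y',Z').\tag{2}$$

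Call $(Y,Z)$ *cleared* if the subgraph on $Y$ has a rooted tree decomposition with bags in $\mathcal B$ whose root bag contains $Y\cap Z$. Call a set *lost* if it is contained in $Y\setminus Z$ for some cleared separation. Subsets of lost sets are lost, and $V$ is not lost.

**Lemma 2.** *Let $C$ be connected, and let $\partial C\subseteq B_0\in\mathcal B$. If every component of $C\setminus B_0$ is lost, then $C$ is lost.*

*Proof.* Call $B\in\mathcal B$ *good* if every component of $V\setminus B$ is lost or disjoint from $C\cup\partial C$. The set $B_0$ is good. Choose a good $B$ with $h(B)$ minimum.

Let $D$ be a lost component of $V\setminus B$, and let $(Y_1,Z_1)$ be cleared with $D\subseteq Y_1\setminus Z_1$. Call a separation $(Y,Z)$ *admissible* if $D\subseteq Y\setminus Z$, $Y\subseteq Y_1$ and $Z\supseteq Z_1$. Choose an admissible $(Y,Z)$ of minimum order and, subject to that, with $|Z|$ maximum.

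First we show that $(Y,Z)$ is cleared. Take the tree decomposition that clears $(Y_1,Z_1)$. For a node $t$ with bag $B_t$, let $Y_t$ be the union of the bags at or below $t$, and let $Z_t=(V\setminus Y_t)\cup B_t$. Then $(Y_t,Z_t)$ is a separation of order $h(B_t)$, and $(Y\cup Y_t,Z\cap Z_t)$ is admissible. By (2) and the minimality of the order, the set
$$B_t'=(Y\cap Y_t)\cap(Z\cup Z_t)=(B_t\cap Y)\cup(Y_t\cap Y\cap Z)$$
satisfies $h(B_t')\le h(B_t)$. These sets arise by restricting the decomposition to $Y$ and extending each vertex of $Y\cap Z$ up to the root. They form a tree decomposition that clears $(Y,Z)$.

Next we show that $Z=V\setminus D$. Apply (2) to $(Y,Z)$ and the separation $(D\cup B,V\setminus D)$, which has order $h(B)$. The first resulting separation, $(Y\cap(D\cup B),V\setminus D)$, is admissible. If $Z\neq V\setminus D$, its order is strictly greater than $o(Y,Z)$, by the maximality of $|Z|$. The second resulting separation is $(Y\cup B,Z)$, so $B'=(Y\cup B)\cap Z$ then satisfies $h(B')<h(B)$.

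Each component of $V\setminus B'$ lies either in $Y\setminus Z$, and is lost, or in $Z\setminus(Y\cup B)$, and is contained in a component of $V\setminus B$. Thus $B'$ is good, which contradicts the choice of $B$.

Hence $Z=V\setminus D$ and $\partial D\subseteq Y\cap Z$. By restriction, $D\cup\partial D$ has a tree decomposition with bags in $\mathcal B$ and with $\partial D$ in its root bag. Attach these decompositions, for all lost components $D$, below a root with bag $B$. If $R$ is the union of the other components, this clears $(V\setminus R,R\cup\partial R)$. Since $R$ misses $C\cup\partial C$, the set $C$ misses $R\cup\partial R$. So $C$ is lost. ∎

Apply Lemma 2 with $C=V$ and $B_0=X$. It shows that the robber can start in a component that is not lost. The lemma also gives a response that is not lost in every round. When the cops release vertices, the component only grows, so it either contains $\infty$ or is still not lost. ∎

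### D Proof of Theorem 3

*Upper bounds.* A strategy that deletes vertices from components gives a decomposition. The root bag is $\{x\}$, and deleting $v$ from a component $P$ gives the bag $\partial P\cup\{v\}$. We apply Proposition 1 to three such strategies.

1. Always delete the top. Each bag is the set of variables of one atom. This gives exponent 1 and height $\mathrm{ht}(q)$.
2. Play optimal moves from Definition 5. Each bag consists of two variables, or of an edge and one more variable. This gives exponent at most 2 and height $\mathrm{jn}(q)$.
3. In a piece $P$, choose a vertex $y$ whose deletion lowers its tree-depth. If $P$ is a full subtree, delete $y$. If $P=T_{t,v}$, first delete the lowest common ancestor of $y$ and $v$. If $y$ is still present, it now lies in a full subtree, and we delete it there. All components are pieces, so the bags have at most three variables. The tree-depth falls within every two steps. This gives exponent at most 3 and height at most $2\,\mathrm{td}(q)$.

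*Lower bounds.* We use Theorem 1. In each case, we give an invariant for a position $(S,C)$ with $\ell$ rounds remaining. We may assume that $\infty\notin C$. Then the parent $s$ of the highest vertex of $C$ belongs to $S$, and hence to the announced set $B$. All invariants are preserved when $C$ grows.

**Case $\tau<3/2$.** Take independent variables of entropy $1/2$, so that $|B|\le2$. The invariant is that the highest vertex $t$ of $C$ has a full subtree of height at least $\ell$. If $t\notin B$, the robber picks the component containing $t$. Otherwise $B=\{s,t\}$ and $C=T_t$, and the robber picks the highest subtree below $t$. The robber survives $\mathrm{ht}(q)-1$ rounds, so $L\ge\mathrm{ht}(q)$.

**Case $\tau\ge3$.** With the same distribution, $|B|\le b=\lfloor2\tau\rfloor$. The invariant is that $C$ has tree-depth greater than $b\ell$. Deleting $b$ vertices lowers the tree-depth by at most $b$, so the invariant can be kept. Thus $L\ge(\mathrm{td}(q)-1)/b\ge\mathrm{td}(q)/(2b)$.

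For the other two cases, let $j=\lfloor\tau\rfloor+1$, and choose $k$ with $jk>\tau(k+1)$. Add $k-1$ dummy ancestors above $x$, and give each vertex an independent uniform bit. Let variable $v$ consist of the bits of $v$ and its $k-1$ nearest ancestors. An atom has at most $k+1$ bits, and we take this as the unit of entropy.

Variables at distance at least $r=2k$ use disjoint bits. So no set in $\mathcal B$ contains $j$ variables at pairwise distance at least $r$.

**Case $\tau<2$.** Here $j=2$, so all of $B$ is at distance less than $r$ from $s$. The invariant is that $C$ contains a full subtree of height at least $r\ell$. Descending $r$ steps along a longest path of that subtree gives a full subtree that misses $B$ and has height at least $r(\ell-1)$. Thus $L\ge\mathrm{ht}(q)/r$.

**Case $2\le\tau<3$.** For a piece $P$ with top $t$, define $\mu(P)=\min\{\rho(P),\rho(T_t)\}$. We first show:

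$(**)$ If $\mu(P)\ge2$, then every move leaves a piece $P'$ with $\mu(P')\ge\mu(P)-1$.

Suppose that the move deletes $t$ from $T_{t,v}$. If a remaining full subtree has $\rho\ge\mu(P)-1$, choose it. Otherwise, let $c$ be the child of $t$ towards $v$. Apply the definition of $\rho$ to the deletion of $t$, both from $P$ and from $T_t$. It shows that $c\ne v$ and that $\rho(T_{c,v})$ and $\rho(T_c)$ are both at least $\mu(P)-1$.

For any other move, choose a remaining piece with $\rho\ge\rho(P)-1$. It is a full subtree or has top $t$, so it satisfies $(**)$.

The invariant is that $C$ contains a piece with $\mu>(3r+1)\ell$. Given $B$, the robber simulates at most $3r+1$ moves, each time following $(**)$.

1. Delete the top $r$ times. Let $P\subseteq C$ be the resulting piece and $t$ its top. All of $T_t$ is at distance greater than $r$ from $s$. Since $j=3$, the set $Z=B\cap T_t$ has diameter less than $r$.
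2. If $T_t\subseteq C$, replace $P$ by $T_t$, which does not decrease $\mu$, and go to step 3. Otherwise $P=T_{t,v}$, and $S$ contains a vertex $z\in T_v$. Repeatedly delete the parent of the current lower boundary vertex, until the piece is a full subtree or $r$ deletions have been made. If it is not a full subtree, it is at distance greater than $r$ from $z\in Z$. It then misses $Z$, and the simulation ends.
3. The piece is now a full subtree inside $C\cap T_t$. If it meets $Z$, delete the lowest common ancestor $y$ of its vertices in $Z$. The piece above $y$ misses $Z$. Those vertices of $Z$ lie fewer than $r$ levels below $y$, so if the robber follows a piece below $y$, then $r$ deletions of the top make it miss $Z$.

The final piece lies in $C\setminus B$ and has $\mu>(3r+1)(\ell-1)$. The robber picks the component containing it. Thus $L\ge\mathrm{jn}(q)/(3r+1)$. ∎

### E Proof of Theorem 4

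#### The entropic width is at least 1984

Independently for each $i$, let $c_i$ and $d_i$ be independent uniform bits, and put $a_i=c_i\vee d_i$ and $b_i=c_i\wedge d_i$. Each of the five constrained pairs has probabilities $1/2,1/4,1/4$, and hence entropy $3/2$ bits. Take $3/2$ bits as the unit.

Let all other variables be independent of these and of each other. Give the variables of free blocks entropy $3/4$ bits, and give the link variables entropy $1/2$ bit. Every atom then has entropy at most one unit, and each free block has entropy equal to its weight.

The entropy of $a_i$ is $2-\frac34\log_23>0.8$ bits, since $3^5<2^8$, and the same holds for $b_i$. Also $a_i+b_i=c_i+d_i$. Therefore
$$h(a)=h(b)>40,\qquad h(cd)=h(abc)=h(abd)=100.$$

Suppose that a tree decomposition has all bags of entropy below 1984. Any two linked variables share a bag. Otherwise, one bag would contain all their 6000 links and have entropy at least 2000.

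Recall that pairwise intersecting subtrees of a tree have a common node. It follows that the bags containing an entire block form a non-empty subtree, and that the subtrees of adjacent blocks intersect. The intersection graph $J^*$ of these subtrees is thus a chordal supergraph of $J$, and each of its cliques lies in a bag. We use two properties of chordal graphs.

- (i) The common neighbours of two non-adjacent vertices form a clique.
- (ii) A vertex adjacent to both ends of an induced path is adjacent to all its vertices.

Suppose that $p_1$ and $p_1'$ are non-adjacent in $J^*$. By (i), block $p_1$, block $a$ and the eight heavy blocks outside this pair form a clique. Its entropy exceeds $2184-240+40=1984$. The same argument applies to $p_2,p_2'$ with $b$. For $p_3,p_3'$, it gives a clique containing $c$ and $d$, of entropy $2184-300+100=1984$.

Hence the six $p$-blocks form a clique $\Pi$ of weight 1560, adjacent to all $y$-blocks. If the path $y_1y_2y_3y_4$ has a chord in $J^*$, then $y_1y_2y_3$ or $y_2y_3y_4$ is a triangle. Either has weight 424, which with $\Pi$ gives 1984. So the path is induced.

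By (ii), blocks $a$ and $b$ are adjacent to every $y$-block, and $c$ is adjacent to $y_2$. By (i), applied to $y_1,y_3$, the set $\Pi\cup\{a,b,c,y_1,y_2\}$ is a clique. Each of its members is adjacent to the connected set $\{u,d,y_4,y_3\}$. The union of the subtrees of these four blocks is a subtree, so some bag contains the clique together with one of the four. That block is not $y_3$ or $y_4$, since neither is adjacent to $y_1$. Two possibilities remain.

- If it is $u$, the bag has entropy at least $1560+300+100+24=1984$.
- If it is $d$, then $d$ is adjacent to $y_1$ and $y_4$, and hence to $y_3$ by (ii). By (i), the set $\Pi\cup\{a,b,d,y_3,y_4\}$ is a clique. Its entropy is $1560+324+100=1984$.

Both contradict the assumption, so $\mathrm{ew}(q^*)\ge1984$.

#### A solution of size $O(N^{1983})$

*Tests and ranges.* Eliminate each link variable by joining its two atoms and projecting it away. This costs $O(N^2)$. What remains is a conjunction of *tests*, each concerning one block or two blocks adjacent in $J$. Tests are evaluated in $W$, whereas all ranges below are computed from $K$.

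A free block of weight $w$ ranges over the product of its $w$ relations, which has at most $N^w$ tuples. Let $R_{ab},R_{ac},R_{ad},R_{bc},R_{bd}$ be the products of the corresponding 75 relations. Each has at most $N^{75}$ tuples. Their join $I$ has at most $N^{150}$ tuples, since it is contained in $R_{ac}\times R_{bd}$. Unless stated otherwise, tuples of inner blocks range over the projections of $I$.

*Four lists.* Let $I_1$ contain the values of $a$ with more than $N^{36}$ neighbours in $R_{ad}$. Define $I_2$ in the same way for $b$ and $R_{bd}$. Each list has at most $N^{39}$ elements.

There are at most $N^{111}$ triples $(a,c,d)$ in $R_{ac}\bowtie R_{ad}$ with $a\notin I_1$. Likewise, there are at most $N^{111}$ triples $(b,c,d)$ in $R_{bc}\bowtie R_{bd}$ with $b\notin I_2$. Let $I_3$ contain the pairs $(c,d)$ that occur in more than $N^{12}$ triples of the second kind. Then $|I_3|\le N^{99}$.

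Let $I_4$ contain the tuples of $I$ with $a\notin I_1$, $b\notin I_2$ and $(c,d)\notin I_3$. Then $|I_4|\le N^{111+12}=N^{123}$. Every witness in $W$ falls under one of the four lists. For each list we give a procedure that accepts if there is such a witness, and accepts only if $q^*$ holds.

*Lists $I_1$ and $I_2$.* Enumerate $a\in I_1$ and the eight heavy blocks other than $p_1,p_1'$, which have weight 1704. Check the tests on these blocks. Then search separately for a value of $p_1$, a value of $p_1'$, and a value of $(b,c,d,u)$ passing the remaining tests. The searches are independent, because no edge of $J$ joins these three groups. The total cost is
$$O\big(N^{1704}(N^{39+240}+N^{150+24})\big)=O(N^{1983}).$$
List $I_2$ is treated symmetrically.

*List $I_3$.* Enumerate $(c,d)\in I_3$ and the eight heavy blocks other than $p_3,p_3'$, which have weight 1584. Search separately for $p_3$, for $p_3'$ and for $(a,b,u)$. The cost is
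$$O\big(N^{1584}(N^{99+300}+N^{150+24})\big)=O(N^{1983}).$$

*List $I_4$.* Enumerate the six $p$-blocks and the pair $(a,b)$, check their tests, and regard them as fixed. The edges of $J$ among the other blocks are
$$ud,\quad uy_1,\quad cy_1,\quad y_1y_2,\quad cy_3,\quad y_2y_3,\quad dy_4,\quad y_3y_4.$$
For such an edge $ss'$, let $E(s,s')$ be the conjunction of all tests involving only $s$, $s'$ and fixed blocks. Compute
$$\begin{aligned}
\alpha_1(d,y_1)&=\exists u.\ E(u,d)\wedge E(u,y_1),\\
\alpha_2(c,d,y_2)&=I_4(a,b,c,d)\wedge\exists y_1.\ \alpha_1(d,y_1)\wedge E(c,y_1)\wedge E(y_1,y_2),\\
\alpha_3(d,y_3)&=\exists c,y_2.\ \alpha_2(c,d,y_2)\wedge E(c,y_3)\wedge E(y_2,y_3),\\
\beta_1(u,y_4)&=\exists d.\ E(u,d)\wedge E(d,y_4),\\
\beta_2(u,y_3)&=\exists y_4.\ \beta_1(u,y_4)\wedge E(y_3,y_4).
\end{aligned}$$
Accept if
$$\exists d,y_3.\ \alpha_3(d,y_3)\wedge\forall u.\ \big(E(u,d)\to\beta_2(u,y_3)\big).\tag{3}$$

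Suppose that a witness falls under $I_4$. Its values satisfy $\alpha_3(d,y_3)$. For every $u'$ with $E(u',d)$, its values of $d$ and $y_4$ also establish $\beta_2(u',y_3)$. So (3) holds.

Conversely, suppose that (3) holds. Then $\alpha_3$ supplies values $u,c,y_1,y_2$ satisfying $E(u,d)$ and the tests on $uy_1$, $cy_1$, $y_1y_2$, $cy_3$ and $y_2y_3$. The universal condition gives $\beta_2(u,y_3)$. This supplies values $d',y_4$ satisfying the tests on $ud'$, $d'y_4$ and $y_3y_4$. Blocks $c$ and $d$ are not adjacent, so using $d'$ in place of $d$ gives a witness.

The following table bounds the exponent of the number of tuples enumerated at each step. It includes the enumeration of $(a,b)$, but omits the 1560 contributed by the $p$-blocks.

| Step | Enumerated | Exponent |
|---|---|---|
| $\alpha_1$ | $(a,b,d),u,y_1$ | $150+24+200=374$ |
| $\alpha_2$ | $I_4,y_1,y_2$ | $123+200+100=423$ |
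| $\alpha_3$ | $I_4,y_2,y_3$ | $123+100+124=347$ |
| $\beta_1$ | $(a,b,d),u,y_4$ | $150+24+200=374$ |
| $\beta_2$ | $(a,b),u,y_3,y_4$ | $75+24+124+200=423$ |
| (3) | $(a,b,d),u,y_3$ | $150+24+124=298$ |

The total cost is $O(N^{1560+423})=O(N^{1983})$.

*The network.* Create one node for each subformula and each tuple in its range. Connect it to the nodes of its immediate subformulas, by hyperedges coloured with the operation. This is a Boolean circuit of constant depth and size $O(N^{1983})$, which a network evaluates in a fixed number of layers. All ranges and lists are invariant under automorphisms of $K$, so the augmentation is inductive.

Taking $K=W$ and using sorted tables gives the running time $O(N^{1983}\log N)$. The universal quantifier in (3) is computed by relational difference. ∎
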